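\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{obs}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A short proof of the characterization of simply dominant\\ fixed priority top trading cycles rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For assignment problems with strict preferences and no transfers, \citet{mandal} determined the fixed priority top trading cycles rules that have a strongly obviously strategy-proof implementation. They are the weak serial dictatorships in the model without outside options, and the serial dictatorships in the model with outside options. We give one short, self-contained proof for both models. It rests on an elementary lemma about three alternatives and uses no structure theory of obviously strategy-proof mechanisms. The description by priorities and the equivalence with simple strategy-proofness follow in the same cycle of implications. A separate argument recovers the known characterization for obvious strategy-proofness in both models.
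\end{abstract}

\section{Introduction}

In an \textit{assignment problem}, indivisible objects are distributed without payments among agents who each need at most one. A \textit{fixed priority top trading cycles (FPTTC) rule} \citep{papai} lets every object be owned by the remaining agent with the highest priority for it. The owners then trade along cycles, as in Gale's algorithm \citep{ss}.

These rules are strategy-proof, but a participant may need a good deal of reasoning to see why. \textit{Obvious strategy-proofness (OSP)} \citep{li} asks for an extensive form in which, at each move, the worst result of truthful play is no worse than the best result of deviating. \textit{Strong obvious strategy-proofness (SOSP)} \citep{pt} requires this even when the agent cannot rely on her own later moves. Both are forms of \textit{simple dominance}.

\subsection{Our motivation and contribution}

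The main result of \citet{mandal} identifies the SOSP-implementable FPTTC rules. If agents may prefer to stay unassigned, these are the serial dictatorships. If all objects are acceptable, they are the \textit{weak serial dictatorships}, which may divide ownership only when two objects are left.

Mandal's proof for the second model first invokes the characterization of OSP-implementable rules by \citet{mra}, in order to exclude steps with three or more owners. It then refutes each possible first mover using a table of four profiles, and modifies the table to handle later steps of the rule. The model with outside options has its own table and case analysis, and the description by priorities is proved separately.

We replace this with a single argument (Theorem \ref{thm:sosp}). Suppose that some agents compete for three alternatives, and that each of them has a chance of obtaining whichever one she ranks first. Lemma \ref{lem:three} shows that, under SOSP, one of them must \textit{always} obtain her first choice. An FPTTC rule that divides ownership meets the hypothesis, because any two owners can swap. It violates the conclusion, because an owner can keep her object.

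The number of owners plays no role in this argument, so the theorem of \citet{mra} is not needed. The third alternative may be an object or the outside option, so the two models are treated together. This also explains why their answers differ: two objects leave room for trade only when there is no outside option to serve as a third alternative.

\citet{mandal} also describes the OSP-implementable FPTTC rules through acyclicity conditions. To cover both forms of simple dominance, we prove this result from the definitions as well (Theorem \ref{thm:osp}). That proof mostly rearranges known ideas, and Theorem \ref{thm:sosp} does not use it. Neither theorem is new; our contribution is the simpler route.

\subsection{Additional related literature}

\citet{pt} show that, on rich domains, SOSP mechanisms are equivalent to sequential choice mechanisms. The contrast between two and three possible outcomes is already present in their work. Lemma \ref{lem:three} isolates a local form of it, which can be proved at a single node without transforming the mechanism. Rules that are dictatorial until two objects remain appear in \citet{pu} as \textit{almost sequential dictatorships}. To our recollection, working paper versions of \citet{pt} relate such rules to SOSP and efficiency.

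Restricting the domain and inspecting the first informative move is a standard technique \citep{li,ag}, which \citet{mandal} also uses. The sufficiency mechanism for Theorem \ref{thm:sosp} is the one implicit in \citet{mandal}, and the implication from simple strategy-proofness to SOSP follows Proposition 6.1 there.

For OSP, the equivalence with dual ownership is due to \citet{mra,mrb}. Our proof uses the two-owner mechanism of \citet{troyan} and \citet{bg}, the three-agent impossibility argument of \citet{li}, and Mandal's construction of a priority cycle from a step with three owners. It also uses the familiar fact that the order of clearing cycles is irrelevant (see, for example, \citealp{carroll}). Each of these is proved where it is needed.

\subsection{Organization of the paper}

Sections \ref{sec:prelim} and \ref{sec:ttc} set up the model and the rules. Section \ref{sec:sosp} states the main theorem, and Section \ref{sec:osp} states its OSP counterpart. They are proved in Appendices \ref{app:sosp} and \ref{app:osp}, respectively.

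\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions and notations}

There are $n\geq 1$ agents, forming a set $N$, and a finite non-empty set $A$ of objects. An \textbf{\textit{alternative}} is an object or the \textbf{\textit{outside option}} $a_0$. An \textbf{\textit{allocation}} gives each agent one alternative and uses no object twice. A \textbf{\textit{preference}} $P_i$ is a strict ranking of the alternatives. We write $R_i$ for its weak part and $\tau(P_i)$ for its \textbf{\textit{top}}, the alternative it ranks first.

A \textbf{\textit{priority structure}} $\succ_A$ specifies a strict ranking $\succ_a$ of the agents for each object $a$. The set of agents above $i$ in $\succ_a$ is $U(i,\succ_a)$, and the \textbf{\textit{position}} of $i$ in $\succ_a$ is $|U(i,\succ_a)|+1$.

\subsection{Types of domains}

Throughout, the set $\mathcal{P}_N$ of admissible preference profiles is one of the following. With each we associate a set $Z$.
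\begin{enumerate}[(i)]
\item \textbf{Without outside options:} $\mathcal{P}_N=\mathbb{L}^n(A)$ consists of all profiles in which everyone ranks $a_0$ last, and $Z=A$.
\item \textbf{With outside options:} $\mathcal{P}_N=\mathbb{L}^n(A\cup\{a_0\})$ consists of all profiles, and $Z=A\cup\{a_0\}$.
\end{enumerate}
In both models, the admissible preferences are those that begin with the elements of $Z$, in any order.

\subsection{Assignment rules and their properties}

An \textbf{\textit{assignment rule}} $f$ maps profiles to allocations, and $f_i(P_N)$ is what agent $i$ receives at $P_N$.

A \textbf{\textit{mechanism}} is a finite rooted tree with an allocation at each leaf and an agent, the \textit{mover}, at every other node. The edges out of a node partition, into non-empty sets, the mover's admissible preferences that are consistent with her earlier moves. A preference \textit{follows} the edge containing it, and two preferences \textit{diverge} at a node if they follow different edges there. Each profile thus traces a path to a leaf, and the mechanism \textit{implements} the rule that selects the allocation at this leaf. We describe mechanisms by questions put to the agents, discarding answers that no consistent preference would give.

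\begin{definition}
A mechanism implementing $f$ is \textbf{\textit{SOSP}} if
\[
f_i(P'_N)\;R_i\;f_i(\tilde P_N)
\]
whenever $P_N$, $P'_N$ and $\tilde P_N$ pass through a node with mover $i$, at which $P_i$ and $P'_i$ follow the same edge and $\tilde P_i$ follows another. It is \textbf{\textit{OSP}} if this holds in the special case $P'_N=P_N$. It is \textbf{\textit{simple}} if nobody moves twice on a path from the root.

A rule is \textbf{\textit{SOSP-implementable}}, \textbf{\textit{OSP-implementable}}, or \textbf{\textit{simply strategy-proof}} if it is implemented by an SOSP, an OSP, or a simple OSP mechanism, respectively.
\end{definition}

\begin{obs}\label{obs:split}
Suppose a mechanism implements a rule that is not constant on $D=\prod_{i\in N}D_i\subseteq\mathcal{P}_N$. Then there is a node, with mover $i$, through which all profiles in $D$ pass and at which two preferences in $D_i$ diverge.
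\end{obs}

Indeed, take the last node common to the paths of all profiles in $D$.

\section{Fixed priority top trading cycles rules}\label{sec:ttc}

The \textbf{\textit{FPTTC rule}} $T^{\succ_A}$ repeats the following step until no agent remains.\footnote{Once the objects run out, all remaining agents take $a_0$. \citet{mandal} stops the procedure at that point, which makes no difference to any definition below.}

\begin{quote}
Each remaining object is \textit{owned} by the remaining agent with the highest priority for it. An agent's \textit{favorite} is her best alternative among the remaining objects and $a_0$. She points to the owner of her favorite, or to herself if it is $a_0$. The cycles of the resulting graph, loops included, are the \textit{trading cycles}. Every trading cycle is \textit{cleared}: its members leave with their favorites.
\end{quote}

An \textit{owner} is an agent who owns at least one object. An object can leave only in a trading cycle containing its owner. Hence an owner keeps all her objects until she leaves.

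\section{SOSP-implementability of FPTTC rules}\label{sec:sosp}

A rule is a \textbf{\textit{serial dictatorship}} if the agents, in a fixed order, each receive their best alternative among $a_0$ and the objects not yet taken.

\begin{definition}[\citealp{mandal}]
An FPTTC rule is a \textbf{\textit{weak serial dictatorship}} if, at every profile in $\mathbb{L}^n(A)$, each step that begins with three or more objects has a single owner.
\end{definition}

The following statement comprises Theorems 5.1, 5.2, 5.3 and 6.1 of \citet{mandal}. The numbers of agents and objects are arbitrary.

\begin{theorem}\label{thm:sosp}
On the domain $\mathbb{L}^n(A)$, the following are equivalent for an FPTTC rule $T^{\succ_A}$.
\begin{enumerate}[(a)]
\item $T^{\succ_A}$ is SOSP-implementable.
\item All priorities agree in every position $r\leq |A|-2$.
\item $T^{\succ_A}$ is a weak serial dictatorship.
\item $T^{\succ_A}$ is simply strategy-proof.
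\end{enumerate}
On the domain $\mathbb{L}^n(A\cup\{a_0\})$, the same equivalence holds with (b) replaced by ``all priorities are identical'' and (c) by ``$T^{\succ_A}$ is a serial dictatorship''.
\end{theorem}

We prove this theorem in Appendix \ref{app:sosp}.

\section{OSP-implementability of FPTTC rules}\label{sec:osp}

An FPTTC rule satisfies \textbf{\textit{dual ownership}} on $\mathcal{P}_N$ if no step at any profile in $\mathcal{P}_N$ has more than two owners. The next definition expresses the two cycle conditions in \citet{mandal} at once.

\begin{definition}
An \textbf{\textit{obstruction}} consists of distinct agents $i_1,i_2,i_3$, distinct objects $a_1,a_2,a_3$, a possibly empty set $J$ of further agents, and alternatives $c_j\in Z\setminus\{a_1,a_2,a_3\}$ for $j\in J$, with no object repeated, such that
\[
U(i_h,\succ_{a_h})\subseteq J\ \text{ for } h=1,2,3,
\qquad
U(j,\succ_{c_j})\subseteq J\ \text{ for all } j\in J \text{ with } c_j\neq a_0.
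\]
\end{definition}

Without outside options, this is the definition of a \textit{priority cycle} in \citet{mandal}, whose absence is called \textbf{\textit{acyclicity}}. With outside options, we may put all other agents in $J$ and set every $c_j=a_0$. An obstruction then exists exactly when there are three agents and three objects such that each $i_h$ is above the other two agents in $\succ_{a_h}$. The absence of this pattern is the condition of \citet{troyan} that Mandal calls \textbf{\textit{strong acyclicity}}. The following statement therefore comprises Theorems 4.1, 4.2 and 4.3 of \citet{mandal}, the first of which is due to \citet{mra,mrb}.

\begin{theorem}\label{thm:osp}
On each of the domains $\mathbb{L}^n(A)$ and $\mathbb{L}^n(A\cup\{a_0\})$, an FPTTC rule $T^{\succ_A}$ is OSP-implementable if and only if $\succ_A$ has no obstruction. Likewise, it satisfies dual ownership if and only if $\succ_A$ has no obstruction.
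\end{theorem}

We prove this theorem in Appendix \ref{app:osp}.

\appendix

\section{Proof of Theorem \ref{thm:sosp}}\label{app:sosp}

We begin with a lemma that holds for arbitrary assignment rules.

\begin{lemma}\label{lem:three}
Let $S\subseteq Z$ have three elements, and let $K\subseteq N$ be non-empty. Let $D=\prod_{i\in N}D_i\subseteq\mathcal{P}_N$, where $D_i$ is the set of all admissible preferences with top in $S$ if $i\in K$, and a singleton otherwise. Suppose $f$ is SOSP-implementable and
\begin{equation}\label{eq:chance}
\text{for all $i\in K$ and $P_i\in D_i$, there is $P_{-i}\in D_{-i}$ with } f_i(P_i,P_{-i})=\tau(P_i).
\end{equation}
Then some agent in $K$ receives her top at every profile in $D$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:three}}]
By \eqref{eq:chance}, $f$ is not constant on $D$. In an SOSP mechanism for $f$, take the node given by Observation \ref{obs:split}. Its mover $i$ belongs to $K$. Suppose that at some $Q_N\in D$ she has top $x$ but receives $w\neq x$, and let $e$ be the edge that $Q_i$ follows at this node. Let $X$ be the set of her assignments at the profiles in $D$ that take $e$, and $Y$ the set of her assignments at the other profiles in $D$. Then $w\in X$, and SOSP says that
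\begin{equation}\label{eq:above}
\text{every preference in $D_i$ that follows $e$ ranks all of $X$ weakly above all of $Y$.}
\end{equation}
Applied to $Q_i$, this gives $x\notin Y$. So, by \eqref{eq:chance}, every admissible preference with top $x$ follows $e$.

Condition \eqref{eq:chance} also gives $S\subseteq X\cup Y$ and, since some preference in $D_i$ avoids $e$, $S\cap Y\neq\emptyset$. For any $y\in S\cap Y$, apply \eqref{eq:above} to a preference that ranks $x$ first and $y$ second. We get $X\subseteq\{x,y\}$, which forces $y=w$. Hence $S\subseteq X\cup(S\cap Y)\subseteq\{x,w\}$, contradicting $|S|=3$.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm:sosp}}]
We treat the two models together.

\medskip\noindent\textbf{\textit{(a) $\Rightarrow$ (b).}}
Suppose (b) fails, and let $r$ be the first position in which the priorities disagree. Call the $r-1$ agents who head all priorities the \textit{leaders}. Write $o(x)$ for the agent in position $r$ of $\succ_x$, and choose objects $a,b$ with $o(a)\neq o(b)$.

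With outside options, let $S=\{a,b,a_0\}$ and give each leader a preference with top $a_0$. Without outside options, let $S$ consist of $a$, $b$ and a third object, and give the leaders preferences with distinct tops in $A\setminus S$. This is possible because $r-1\leq|A|-3$. Put $K=\{o(x)\mid x\in S\cap A\}$, a set containing no leader. Fix arbitrary preferences for the other agents outside $K$, and let $D$ be as in Lemma \ref{lem:three}.

Consider a profile in $D$. While any leader remains, the first remaining leader owns everything, so nobody else receives an object. The leaders thus leave with their tops. Once they are gone, every object in $S$ is still present. So is every member $i$ of $K$ whose top is an object, and she then owns each $x\in S\cap A$ with $o(x)=i$.

It follows that an agent $i\in K$ with top $x$ receives it if $x=a_0$ or $o(x)=i$. Otherwise, she receives it by a swap when $o(x)$ ranks first an object $y\in S$ with $o(y)=i$. Thus \eqref{eq:chance} holds. However, for every $i\in K$ there is $x\in\{a,b\}$ with $o(x)\neq i$, and $i$ misses her top when both she and $o(x)$ rank $x$ first. By Lemma \ref{lem:three}, $T^{\succ_A}$ is not SOSP-implementable.

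\medskip\noindent\textbf{\textit{(b) $\Rightarrow$ (c).}}
Without outside options, at each Step $s\leq|A|-2$ the agent in position $s$ owns everything and leaves alone with one object. Any later step has at most two objects.

With outside options, at each step the first remaining agent in the common priority takes her favorite, and nobody else takes an object. An agent who leaves before her turn prefers $a_0$ to all remaining objects, so she would also choose $a_0$ at her turn. The rule is therefore a serial dictatorship.

\medskip\noindent\textbf{\textit{(c) $\Rightarrow$ (d).}}
For a serial dictatorship, let the agents pick their favorites in order. For a weak serial dictatorship on $\mathbb{L}^n(A)$, let the sole owner pick her favorite, and repeat as long as there is a sole owner. This reproduces the steps of the rule. If ownership becomes divided, exactly two objects $a,b$ remain, with respective owners $i,j$. The rule then swaps them if each owner prefers the other's object, and otherwise gives each her own. All other remaining agents get $a_0$. So ask $i$ which of the two she prefers. If she says $a$, give $a$ to $i$ and $b$ to $j$. If she says $b$, let $j$ pick and give $i$ the other object.

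Nobody moves twice. Every truthful answer secures the mover's favorite, except possibly the answer ``$b$'' of agent $i$. That answer yields her favorite $b$ or else $a$, while the other answer yields $a$. So the mechanism is simple and OSP.

\medskip\noindent\textbf{\textit{(d) $\Rightarrow$ (a).}}
In a simple OSP mechanism, take $P_N$, $P'_N$, $\tilde P_N$ and $i$ as in the definition of SOSP. Since $i$ moves only once, $P'_N$ and $(P_i,P'_{-i})$ trace the same path. The required comparison is therefore the OSP comparison of $(P_i,P'_{-i})$ with $\tilde P_N$.
\end{proof}

\section{Proof of Theorem \ref{thm:osp}}\label{app:osp}

A \textit{run} is an execution of the procedure in Section \ref{sec:ttc} in which each step clears at least one trading cycle, but not necessarily all of them.

\begin{claim}\label{cl:run}
At a given profile, all runs produce the same allocation.
\end{claim}

\begin{proof}[\textbf{Proof of Claim \ref{cl:run}}]
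We use induction on the number of agents. After the first step of a run, the choice of continuation is irrelevant by induction. Uncleared trading cycles persist, because their members keep their objects and their favorites. We may therefore clear them next. This has the same effect as clearing all trading cycles in the first step, after which induction again determines the outcome.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm:osp}}]
\textbf{\textit{(If part)}}
Assume there is no obstruction. Suppose that, at some step of a run, distinct agents $i_1,i_2,i_3$ own $a_1,a_2,a_3$, respectively. Let $J$ be the set of agents who have left. If $j\in J$ took $a_0$, which is possible only with outside options, put $c_j=a_0$. Otherwise, let $c_j$ be the object owned by $j$ that was assigned in her trading cycle. Only agents who have already left can have higher priority for an object than its owner, so these data form an obstruction. Hence every step of every run has at most two owners. In particular, dual ownership holds.

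Now consider the mechanism that repeats the following round while agents and objects remain, and finally gives $a_0$ to any agents left over. Ask the owners in turn either to take their favorite, if it is $a_0$ or one of their own objects, or else to pass. The round ends as soon as someone takes an alternative and leaves. If all owners pass, there are two of them, and each owns the other's favorite. They then name their favorites and leave with them. Each round clears a trading cycle, so the mechanism follows a run. By Claim \ref{cl:run}, it implements $T^{\succ_A}$.

An agent who truthfully takes or names her favorite receives the best alternative still available. An agent who truthfully passes could have obtained, by a different answer, only $a_0$ or one of her own objects. These remain available until she leaves, and under truthful play she leaves with her favorite at that time. The mechanism is therefore OSP.

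\medskip\noindent\textbf{\textit{(Only-if part)}}
Take an obstruction. Fix the preferences of all agents other than $i_1,i_2,i_3$ so that each $j\in J$ has top $c_j$. At every step, each remaining $j\in J$ still has $c_j$ available. Indeed, as long as this is true, each such $c_j$ is $a_0$ or is owned by a member of $J$. A trading cycle that meets $J$ then lies in $J$ and gives each member $j$ her $c_j$, while a trading cycle that avoids $J$ removes none of the objects $c_j$. So the property persists.

Suppose now that two or three of the agents $i_h$ form a \textit{ring}: each ranks first the object $a_k$ of the next agent $i_k$ in the ring. We show that they eventually form a trading cycle and receive their tops. Consider the first step at which one of these agents or their objects leaves. At this step an agent of the ring can leave only with her top, so some object $a_h$ of the ring is assigned. Its trading cycle avoids $J$, since $a_h$ is not among the $c_j$. The owner of $a_h$ lies both in this cycle and in $J\cup\{i_h\}$, so she is $i_h$. The same cycle therefore assigns the top of $i_h$, and the argument repeats around the ring.

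A ring of three produces a step with three owners, so dual ownership fails.

Finally, allow each $i_h$ two preferences, which rank the two objects $a_k$ with $k\neq h$ first and second, in the two possible orders. Rings of two show that the rule is not constant on the resulting product set. In any mechanism implementing it, take the node given by Observation \ref{obs:split}. By symmetry, let $i_1$ be its mover. With the preference $a_2a_3\ldots$, she receives neither $a_2$ nor $a_3$ when $i_2$ and $i_3$ form a ring. With the diverging preference $a_3a_2\ldots$, she receives $a_3$ when $i_3$ ranks $a_1$ first. The former preference ranks the latter outcome strictly higher, so the mechanism is not OSP.
\end{proof}

\end{document}
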